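# Revisiting Convergence in Federated LoRA: A Single-Expansion Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated low-rank adaptation (LoRA) can personalize a model by aggregating one of its two trainable factors and leaving the other on each client. Xu et al. bound the average squared gradient norm of this scheme for either shared factor and for any participation sequence that covers a fixed fraction of the gradient mass. Their proof follows the loss through every local step and then through aggregation. We give a shorter proof that expands each client's loss only once per round and extracts descent from a single update of the unshared factor. It recovers the full theorem, with the same assumptions and constants and with no restriction on the learning rates or the number of local steps. It also removes three terms from the error bound. Finally, we show that no descent argument is needed unless there is exactly one local step and the server learning rate is below one.

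## I. Introduction

LoRA adapts a frozen weight matrix by adding a trainable low-rank product $BA$ [2]. In federated learning (FL) [3], the two factors need not be treated alike. FedSA-LoRA aggregates $A$ and personalizes $B$ [4]. FedAS-LoRA, introduced by Xu et al. [1], chooses before training between this strategy, Share-A/Local-B, and its mirror image, Share-B/Local-A. The main guarantee for FedAS-LoRA is a stationarity bound for both strategies under partial client participation [1, Theorem 2].

The difficulty in proving this bound is that both factors move at once. A local step with gradient $G$ and learning rate $\eta_\ell$ changes their product by

$$
-\eta_\ell BB^\top G-\eta_\ell GA^\top A+\eta_\ell^2\,GA^\top B^\top G. \tag{1}
$$

The proof in [1, Appendix D] inserts (1) into the smoothness inequality, estimates the three inner products and the squared norm, and sums over the local steps. A second smoothness estimate accounts for overwriting the shared factor, and a third treats the idle clients. *Is it necessary to evaluate the loss at the intermediate models at all?*

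We show that it is not. Our contributions are the following.

- We prove [1, Theorem 2] at full strength from one product identity and one smoothness estimate. The expansion (1), the local descent recursion, and the separate analysis of aggregation all disappear.
- The same argument gives a smaller error term and shows that one of the two alignment conditions can be dropped.
- We identify a parameter range, which includes the GLUE configuration of [1], where the bound follows in one line without smoothness.

## II. Related Work

### A. Federated Learning with Shared and Personal Parameters

Pillutla et al. analyze simultaneous and alternating updates of shared and personal parameters [5], and Chen et al. sharpen the rates [6]. Wang and Ji study arbitrary participation for a fully shared model [7]. Applying smoothness across a whole communication round is standard in this literature (see, e.g., [6, Lemma 3.1]), and we borrow that viewpoint. The analyses in [5], [6] go on to control local drift through Lipschitz gradients and small learning rates. They bound partial gradients under random client sampling, which is a different conclusion from the one considered here.

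### B. Convergence of Factor-Wise Federated LoRA

Guo et al. analyze FedSA-LoRA under full participation, with the norm and alignment conditions used below [4]. FedRot-LoRA [8] and FedPA-LoRA [9] come with guarantees for other aggregation rules. The closest work is [1], which contains the only earlier proof of this theorem known to us. From that proof we keep the triangle-inequality bound on factor movement, the use of Young's inequality for idle clients, and the final coverage and telescoping step. Our contribution is the treatment of the participating clients, which occupies most of the original argument. No result from these papers is used as a lemma.

## III. Preliminaries and Motivation

This section fixes the protocol and explains the idea of the proof. All matrix norms and inner products are Frobenius.

### A. The Factor-Sharing Protocol

There are $N$ clients with differentiable losses $f_i:\mathbb R^{d_{\rm out}\times d_{\rm in}}\to\mathbb R$. At the start of round $t$, the model of client $i$ is $U_{t,i}=B_{t,i}A_{t,i}$, where $B_{t,i}\in\mathbb R^{d_{\rm out}\times r}$ and $A_{t,i}\in\mathbb R^{r\times d_{\rm in}}$. One factor $Q\in\{A,B\}$ is shared, so that $Q_{t,i}=Q_t$ for all $i$. Given $E\ge1$ and learning rates $\eta_\ell,\eta_g>0$, a round has three stages.

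- **Selection.** The server picks a nonempty set $\mathcal S_t$ of $S_t$ clients.
- **Local training.** Each $i\in\mathcal S_t$ starts from $(B^0_{t,i},A^0_{t,i})=(B_{t,i},A_{t,i})$. For $e=0,\dots,E-1$, it draws a fresh mini-batch, computes a stochastic gradient $G^e_{t,i}$ of $f_i$ at $U^e_{t,i}=B^e_{t,i}A^e_{t,i}$, and sets
$$
B^{e+1}_{t,i}=B^e_{t,i}-\eta_\ell G^e_{t,i}A^{e\top}_{t,i},\qquad
A^{e+1}_{t,i}=A^e_{t,i}-\eta_\ell B^{e\top}_{t,i}G^e_{t,i}. \tag{2}
$$
- **Aggregation.** Selected clients keep the final value of their unshared factor, and idle clients keep the old value. The shared factor becomes
$$
Q_{t+1}=Q_t+\frac{\eta_g}{S_t}\sum_{k\in\mathcal S_t}\big(Q^E_{t,k}-Q_t\big). \tag{3}
$$

We write

$$
F_t=\frac1N\sum_{i=1}^Nf_i(U_{t,i}),\qquad
\mathcal G_t=\frac1N\sum_{i=1}^N\|\nabla f_i(U_{t,i})\|^2,\qquad
\mathcal G^{\rm sel}_t=\frac1N\sum_{i\in\mathcal S_t}\|\nabla f_i(U_{t,i})\|^2 .
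$$

### B. Residuals of the Two Sharing Strategies

The choice of $Q$ in [1] is motivated by the following least-squares fact. We record it for completeness. Its proof is the classical projection argument, for which we claim no novelty, and the convergence analysis does not depend on it.

**Theorem 1** ([1, Theorem 1]). *Let $\Delta_i\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ and $\Sigma_i\succ0$. Put $\Pi_{i,A}=(A\Sigma_i^{1/2})^\top(A\Sigma_iA^\top)^\dagger A\Sigma_i^{1/2}$ and $\Pi_B=B(B^\top B)^\dagger B^\top$. For every $A$ and $B$,*

$$
\begin{aligned}
\min_{B_i}\|(\Delta_i-B_iA)\Sigma_i^{1/2}\|^2&=\|\Delta_i\Sigma_i^{1/2}(I-\Pi_{i,A})\|^2,\\
\min_{A_i}\|(\Delta_i-BA_i)\Sigma_i^{1/2}\|^2&=\|(I-\Pi_B)\Delta_i\Sigma_i^{1/2}\|^2 .
\end{aligned}
$$

*Both identities therefore persist after averaging over $i$ and minimizing over the shared factor.*

The proof is in Appendix A.

### C. Observation: Intermediate Models Can Be Skipped

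Let $(B,A)$ and $(B',A')$ be a client's factors before and after an entire round. Then

$$
B'A'-BA=(B'-B)A+B'(A'-A). \tag{4}
$$

Since $B'$ obeys the same norm bound as $B$, there is no cross term to estimate. Both differences are weighted sums of gradient steps, so (4) writes the change of the model as a weighted sum of uniformly bounded terms. Only one of these terms needs to be examined: the first update of the unshared factor. It is computed at $U_{t,i}$, where stationarity is measured, and the server never overwrites it.

## IV. Method

In this section, we state the convergence theorem and then determine when its proof needs descent.

### A. Convergence Analysis

The following hypotheses are those of [1]. Conditions on the iterates are required almost surely over the $T$ rounds considered.

**Assumption 1** (Smoothness). There is $L\ge0$ such that, for all $i$, $U$, and $V$,

$$
f_i(U+V)\le f_i(U)+\langle\nabla f_i(U),V\rangle+\tfrac L2\|V\|^2 .
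$$

**Assumption 2** (Stochastic Gradients). We have $\|G^e_{t,i}\|\le G_{\max}$. Given the history before its mini-batch is drawn, $G^e_{t,i}$ has mean $\bar G^e_{t,i}=\nabla f_i(U^e_{t,i})$.

**Assumption 3** (Factor Norms and Alignment). All $A$-iterates have norm at most $C_A$, and all $B$-iterates have norm at most $C_B$. For some $c_A,c_B>0$,

$$
\|\bar G^e_{t,i}A^{e\top}_{t,i}\|^2\ge c_A\|\bar G^e_{t,i}\|^2,\qquad
\|B^{e\top}_{t,i}\bar G^e_{t,i}\|^2\ge c_B\|\bar G^e_{t,i}\|^2 .
$$

**Assumption 4** (Gradient-Mass Coverage). For some $\lambda\in(0,1]$, every round satisfies $\mathcal G_t^{\rm sel}\ge\lambda\mathcal G_t$.

In [1], unbiasedness is written conditionally on $U^e_{t,i}$. For fresh mini-batches this is Assumption 2, which is also the form used in the proof there. The alignment conditions agree with those of [1] because $\langle A^\top A,G^\top G\rangle=\|GA^\top\|^2$ and $\langle BB^\top,GG^\top\rangle=\|B^\top G\|^2$. Assumption 4 is the participation condition of [1, Appendix D].

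Let $C_\star=\max\{C_A,C_B\}$, and set

$$
\delta=\eta_\ell C_\star^2G_{\max},\qquad D_{\rm sel}=(1+\eta_g)E\delta,\qquad D_{\rm uns}=\eta_gE\delta .
$$

For a parameter $\rho>0$, the error terms of [1] are

$$
\begin{aligned}
\mathcal R_{\rm sel}&=Er_{\rm loc}+\frac{\eta_\ell}{2}G_{\max}^2+\Big(\frac1{2\eta_\ell}+\frac L2\Big)D_{\rm sel}^2,\qquad
\mathcal R_{\rm uns}=\Big(\frac1{2\rho\eta_\ell}+\frac L2\Big)D_{\rm uns}^2,\\
r_{\rm loc}&=\eta_\ell^2C_AC_BG_{\max}^3+\tfrac{3L}2\eta_\ell^2(C_A^4+C_B^4)G_{\max}^2+\tfrac{3L}2\eta_\ell^4C_A^2C_B^2G_{\max}^4 .
\end{aligned}
$$

**Theorem 2.** *Let Assumptions 1–4 hold, and let $F_\star$ bound the aggregate objective from below. Take any $\rho>0$ and $c$ with*

$$
0<c\le(c_A+c_B)\lambda-\frac\rho2(1-\lambda). \tag{5}
$$

*Then, for either sharing strategy,*

$$
\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|\nabla f_i(U_{t,i})\|^2
\le\frac{F_0-F_\star}{\eta_\ell cT}
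+\frac1{\eta_\ell cT}\sum_{t=0}^{T-1}\Big[\frac{S_t}N\mathcal R_{\rm sel}+\Big(1-\frac{S_t}N\Big)\mathcal R_{\rm uns}\Big]. \tag{6}
$$

*Moreover, (6) remains true when $\mathcal R_{\rm sel}$ is replaced by the smaller quantity*

$$
\widehat{\mathcal R}_{\rm sel}=G_{\max}D_{\rm sel}+\tfrac L2D_{\rm sel}^2 .
$$

The proof is in Appendix B.

Inequality (6) is [1, Theorem 2]. The constant used there is $c=(c_A+c_B)\kappa E\lambda-\frac\rho2(1-\lambda)>0$ with $\kappa\le1/E$, so (5) includes every admissible choice. If the cohort sizes are random, the same proof applies with $\mathbb E[S_t]$ in place of $S_t$ in (6).

The three terms of $r_{\rm loc}$ arise from expanding the loss along (1), and they are absent from $\widehat{\mathcal R}_{\rm sel}$. In addition, for Share-A/Local-B, the proof uses the alignment of $B$ only to compare $c_B$ with $C_\star^2$; see (9). That condition can therefore be dropped, with $C_\star^2$ replacing $c_B$ in (5). This admits the usual initialization $B=0$, at which the condition fails unless the gradient vanishes.

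### B. When Descent Is Needed

For most parameter choices, an even shorter argument is available.

**Proposition 1.** *Let Assumptions 2–4 and (5) hold. If $(1+\eta_g)E\ge2$, then almost surely, in every round,*

$$
\eta_\ell c\,\mathcal G_t\le\frac{S_t}N\,G_{\max}D_{\rm sel}.
$$

The one-line proof is in Appendix C. Since $G_{\max}D_{\rm sel}\le\widehat{\mathcal R}_{\rm sel}$, averaging over $t$ gives both versions of (6), even without the term containing $F_0-F_\star$.

Proposition 1 applies whenever $E\ge2$ or $\eta_g\ge1$, and in particular to the setting $E=10$, $\eta_g=1$ of [1]. In this range, (6) follows from boundedness, alignment, and coverage alone, so it does not certify that training makes progress. The same limitation applies to our sharper version.

In the remaining range, $E=1$ and $\eta_g<1$, the term containing $F_0-F_\star$ cannot always be omitted. Take one client, scalar factors $A_0=B_0=1$, the loss $f(u)=u^2/2$, exact gradients, $T=E=1$, and $\eta_g=1/2$. For $\eta_\ell<1$, the assumptions hold with $L=G_{\max}=C_A=C_B=\lambda=1$ and $c_A=c_B=(1-\eta_\ell)^2$. With $c=c_A+c_B$,

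$$
\lim_{\eta_\ell\to0}\frac{\mathcal R_{\rm sel}}{\eta_\ell c}=\frac{13}{16}<1=\mathcal G_0 .
$$

The full theorem thus has to use the decrease of the loss. Appendix B does so for all parameters at once, without a case distinction on $E$ or $\eta_g$.

## V. Conclusion

We proved the stationarity bound of FedAS-LoRA by comparing only the two endpoints of each round. One update of the unshared factor supplies the descent, and the triangle inequality controls all the others. The argument covers both sharing strategies and all learning rates, and it yields a smaller error term. It also shows that the bound can reflect optimization progress only when $E=1$ and $\eta_g<1$.

## Appendix A. Proof of Theorem 1

For any matrix $X$, the orthogonal projector onto its row space is $\Pi=X^\top(XX^\top)^\dagger X$. By Pythagoras,

$$
\|Y-ZX\|^2=\|Y(I-\Pi)\|^2+\|Y\Pi-ZX\|^2,
$$

and the last term vanishes at $Z=YX^\top(XX^\top)^\dagger$. The first identity is the case $(X,Y,Z)=(A\Sigma_i^{1/2},\Delta_i\Sigma_i^{1/2},B_i)$. The second is the case $(X,Y,Z)=(B^\top,\Sigma_i^{1/2}\Delta_i^\top,\Sigma_i^{1/2}A_i^\top)$, where $Z$ is unrestricted because $\Sigma_i$ is invertible. ∎

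## Appendix B. Proof of Theorem 2

Replacing $f_i(U)$ by $f_i(U^\top)$ and $(B,A)$ by $(A^\top,B^\top)$ preserves the updates (2) and exchanges the two strategies. All constants in the theorem are symmetric in $A$ and $B$, so we may assume that $A$ is shared.

Fix a round $t$, and let $\mathbb E_t$ condition on the history up to and including the choice of $\mathcal S_t$. Write

$$
g_i=\nabla f_i(U_{t,i}),\qquad V_i=U_{t+1,i}-U_{t,i}.
$$

Substituting (2) and (3) into (4) gives

$$
V_i=-\mathbf 1_{\{i\in\mathcal S_t\}}\sum_{e=0}^{E-1}\Big[\eta_\ell G^e_{t,i}A^{e\top}_{t,i}A_t\Big]
-\frac{\eta_g}{S_t}\sum_{k\in\mathcal S_t}\sum_{e=0}^{E-1}\Big[\eta_\ell B_{t+1,i}B^{e\top}_{t,k}G^e_{t,k}\Big]. \tag{7}
$$

Each bracket has norm at most $\delta$ by Assumptions 2 and 3. Hence $\|V_i\|\le D_{\rm sel}$ for $i\in\mathcal S_t$, and $\|V_i\|\le D_{\rm uns}$ otherwise.

For $i\notin\mathcal S_t$, Young's inequality gives

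$$
\langle g_i,V_i\rangle\le\frac{\rho\eta_\ell}2\|g_i\|^2+\frac{D_{\rm uns}^2}{2\rho\eta_\ell}. \tag{8}
$$

For $i\in\mathcal S_t$, we have $\|g_i\|=\|\mathbb E_tG^0_{t,i}\|\le G_{\max}$, and therefore

$$
\delta\|g_i\|\ \ge\ \eta_\ell C_\star^2\|g_i\|^2\ \ge\ \eta_\ell\|B_{t,i}^\top g_i\|^2\ \ge\ \eta_\ell c_B\|g_i\|^2 . \tag{9}
$$

The first term of (7) is $-\eta_\ell G^0_{t,i}A_t^\top A_t$, with conditional mean $-\eta_\ell g_iA_t^\top A_t$. The remaining terms have total norm at most $D_{\rm sel}-\delta$. Using the alignment of $A_t$ and (9), we obtain

$$
\begin{aligned}
\mathbb E_t\langle g_i,V_i\rangle
&\le-\eta_\ell\|g_iA_t^\top\|^2+(D_{\rm sel}-\delta)\|g_i\|\\
&\le-\eta_\ell(c_A+c_B)\|g_i\|^2+G_{\max}D_{\rm sel}.
\end{aligned}\tag{10}
$$

Now apply Assumption 1 with $(U,V)=(U_{t,i},V_i)$, insert (8), (10), and the bounds on $\|V_i\|$, and average over the clients:

$$
\mathbb E_tF_{t+1}-F_t\le
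-\eta_\ell\Big[(c_A+c_B)\mathcal G^{\rm sel}_t-\frac\rho2\big(\mathcal G_t-\mathcal G^{\rm sel}_t\big)\Big]
+\frac{S_t}N\widehat{\mathcal R}_{\rm sel}+\Big(1-\frac{S_t}N\Big)\mathcal R_{\rm uns}.
$$

By Assumption 4 and (5), the square bracket is at least $c\,\mathcal G_t$. Take expectations, sum over $t=0,\dots,T-1$, use $F_T\ge F_\star$, and divide by $\eta_\ell cT$. This proves (6) with $\widehat{\mathcal R}_{\rm sel}$.

Finally, $G_{\max}D_{\rm sel}\le\frac{\eta_\ell}2G_{\max}^2+\frac1{2\eta_\ell}D_{\rm sel}^2$, so $\widehat{\mathcal R}_{\rm sel}\le\mathcal R_{\rm sel}-Er_{\rm loc}\le\mathcal R_{\rm sel}$, and (6) follows as stated. ∎

## Appendix C. Proof of Proposition 1

Let $g_i=\nabla f_i(U_{t,i})$, which has norm at most $G_{\max}$ for $i\in\mathcal S_t$ by Assumption 2. By (5), coverage, alignment, and the norm bounds,

$$
c\,\mathcal G_t\le(c_A+c_B)\mathcal G_t^{\rm sel}
\le\frac1N\sum_{i\in\mathcal S_t}\big(\|g_iA_{t,i}^\top\|^2+\|B_{t,i}^\top g_i\|^2\big)
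\le\frac{S_t}N\,2C_\star^2G_{\max}^2 .
$$

Multiplying by $\eta_\ell$ and using $2\delta\le D_{\rm sel}$ gives the claim. ∎
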